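# How Many Rankings Must Tie? The Price of the Axioms in Distributional Rank Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous, Pareto-efficient rank aggregation procedure must sometimes return several rankings. We ask how many. For procedures that minimize an expected loss over rankings of $n$ alternatives, we give exact answers. Under Pareto-efficiency alone, the least possible worst-case number of tied rankings is $n$. Under monotonicity, or consistency of shortlists, it is $2^{n-1}$. An explicit variant of Borda Count attains $2^{n-1}$ with both axioms, and satisfies relaxed independence of irrelevant alternatives with a margin arbitrarily close to optimal. At the optimal margin itself the answer jumps to $n!$: for $n\ge4$, Borda Count is the only procedure left. This characterization of Borda Count assumes no symmetry among the alternatives.

## 1. Introduction

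We study ties in distributional rank aggregation, where the input is a distribution over rankings and the output is a consensus ranking. Prasad, Pareek & Ravikumar (2015, Theorem 2) showed that a Pareto-efficient procedure minimizing a continuous objective cannot always have a unique output. They therefore gave up uniqueness, relaxed other axioms by a margin $\epsilon$, and found that Borda Count has the best margin among positional scoring rules. Their impossibility theorem forces only two rankings to tie, yet every positional rule ties all $n!$ rankings at the uniform distribution. How much of this gap is due to the axioms?

In Social Welfare Theory, ties are usually traced to neutrality, the symmetric treatment of alternatives. The questions studied include when ties can be broken symmetrically (Moulin, 1983; Bubboloni & Gori, 2021) and how likely they are (Xia, 2021). Neutrality, or a weakening of it, also enters the characterizations of Borda Count by Young (1974), Mihara (2017) and Maskin (2025). We do not assume it. Expected-loss procedures appear in this literature as mean proximity rules and ranking scoring functions (Zwicker, 2008; Conitzer et al., 2009).

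In Learning Theory, list replicability asks how few outputs an algorithm needs near each input distribution (Chase et al., 2023; Dixon et al., 2023). The lower bounds there are topological, as is the impossibility theorem of Chichilnisky (1980). Our bound of $n$ follows this method, while the exponential bound needs convex geometry as well.

In Polyhedral Combinatorics, Joswig et al. (2022) described the ties of truthful auctions as polytopes, a viewpoint we borrow. Harada et al. (2018) subdivided the permutohedron into combinatorial cubes, which have $2^{n-1}$ vertices. Our construction uses a laminar concave set function (Murota, 2003), summed along chains as in Fujishige & Hirai (2022).

Our first contribution is a lower bound. Monotonicity and consistency each rule out triangular faces in the polytope of tied rankings, and a theorem of Blind & Blind (1990) then forces $2^{n-1}$ ties.

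Our second contribution is a procedure, Staggered Borda, that meets this bound with both axioms and any margin worse than the optimal one.

Our third contribution shows that this loss of margin is necessary. Borda Count was known to be optimal among positional rules (Prasad et al., 2015, Theorem 4; see also Baharad & Nitzan, 2003). For $n\ge4$, we prove that it is the unique optimum among all monotone, consistent expected-loss procedures.

Table 1 summarizes the results. All proofs are in Appendix A.

| Axioms | Least tie number | Attained by |
|---|---|---|
| Pareto | $n$ | Generically perturbed Borda |
| Pareto, with Monotonicity or Consistency or both | $2^{n-1}$ | Staggered Borda |
| All three, at the optimal margin | $n!$ | Borda (uniquely, if $n\ge4$) |

*Table 1. Tie numbers of expected-loss procedures. The first two rows are unchanged if $\epsilon$-IIA is imposed for any fixed $\epsilon>\frac12-\frac1n$.*

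## 2. Problem Setup

The alternatives are $[n]=\{1,\dots,n\}$, with $n\ge3$. A ranking $\sigma\in S_n$ puts $x$ in position $\sigma(x)$, and $x$ is *above* $y$ if $\sigma(x)<\sigma(y)$. The *shortlists* of $\sigma$ are the sets $T_k(\sigma)=\{x:\sigma(x)\le k\}$. We write $S+x$ and $S-x$ for adding and removing an element.

Let $\mathcal P_n$ be the simplex of distributions on $S_n$, let $\delta_\sigma$ be a point mass, and let $U$ be uniform. For $P\in\mathcal P_n$, let $P_{x<y}$ be the probability that $x$ is above $y$. The Borda score of $x$ is
$$s_x(P)=\sum_\tau P(\tau)\,(n-\tau(x)).$$
Borda Count returns all rankings that sort these scores in non-increasing order.

**Definition 1.** A *procedure* is a map $F(P)=\operatorname{argmin}_\sigma g(\sigma,P)\subseteq S_n$, with $g$ continuous in $P$. It is an *expected-loss procedure* if
$$g(\sigma,P)=\ell_\sigma(P):=\sum_\tau \ell(\sigma,\tau)P(\tau)$$
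for some $\ell:S_n\times S_n\to\mathbb R$. Its *tie number* is $t(F)=\max_P|F(P)|$.

The loss $\ell$ is arbitrary. The zero-one, Kendall-Tau, footrule and positional losses are all examples.

## 3. Axiomatic Analysis

### 3.1. Axioms for Procedures with Ties

We use the following versions of the axioms of Prasad et al. (2015).

- **(A1) Pareto:** If $P_{x<y}=1$, every ranking in $F(P)$ puts $x$ above $y$.
- **(A2) Monotonicity:** Suppose $\tau'(x)<\tau(x)$ and $\tau'(y)\ge\tau(y)$ for all $y\ne x$. If $P'$ arises from $P$ by moving positive mass from $\tau$ to $\tau'$, then $\sigma'(x)\le\sigma(x)$ for all $\sigma\in F(P)$ and $\sigma'\in F(P')$.
- **(A3) Consistency:** For each $S\subseteq[n]$, the region $W_S=\{P: S\text{ is a shortlist of some }\sigma\in F(P)\}$ is convex.
- **(A4) $\epsilon$-Strong Condorcet:** If $P_{x<y}\ge\frac12+\epsilon$, every ranking in $F(P)$ puts $x$ above $y$.
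- **(A5) $\epsilon$-IIA:** If $P_{x<y}=P'_{x<y}\ge\frac12+\epsilon$, all rankings in $F(P)\cup F(P')$ order $x$ and $y$ alike.

Monotonicity is thus required however ties are broken. Consistency extends the usual axiom from winners to shortlists of every length. Every positional rule with strictly decreasing scores satisfies (A1)–(A3).

The usual decisiveness argument from Arrow's theorem identifies the last two axioms.

**Proposition 1.** *Under Pareto, $\epsilon$-IIA and $\epsilon$-Strong Condorcet are equivalent for $0<\epsilon\le\frac12$.*

Put $\epsilon_n=\frac12-\frac1n$. For a cyclic order $C$ of $[n]$, let $U_C$ be uniform on its $n$ rotations. Every edge $x\to y$ of $C$ has $(U_C)_{x<y}=\frac12+\epsilon_n$, so no procedure satisfies $\epsilon_n$-Strong Condorcet. This is the classical supermajority threshold (Greenberg, 1979).

### 3.2. Ties Forced by Pareto-Efficiency

**Theorem 1.** *Every Pareto procedure has $t(F)\ge n$. For each $\epsilon\in(\epsilon_n,\frac12]$, some expected-loss procedure satisfies Pareto and $\epsilon$-Strong Condorcet and has $t(F)=n$.*

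A tie-breaking convention cannot remove the instability that $t(F)$ measures. In a Pareto expected-loss procedure, each $\sigma\in F(P)$ is the unique output at $(1-\rho)P+\rho\delta_\sigma$ for every $\rho\in(0,1]$. Hence $t(F)$ is the largest number of outcomes among which an arbitrarily small fraction of the voters can choose.

### 3.3. An Exponential Impossibility Theorem

**Theorem 2.** *Let $F$ be a Pareto expected-loss procedure. If $F$ satisfies either Monotonicity or Consistency, then $t(F)\ge2^{n-1}$.*

The losses of tied rankings form the vertices of a polytope. Pareto forces one such polytope to have dimension at least $n-1$. Theorem 1 makes it a simplex, but either additional axiom forces it to have at least as many vertices as a cube.

## 4. Staggered Borda Losses

**Definition 2.** For $\beta>0$, let
$$\phi_P(S)=\sum_{x\in S}s_x(P)-\beta\sum_{j=1}^n\binom{|S\cap[j]|}{2}.$$
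*Staggered Borda* is the procedure with $g(\sigma,P)=-\sum_{k=1}^n\phi_P(T_k(\sigma))$.

The objective is affine in $P$, so this is an expected-loss procedure. Given the scores, an output can be computed in $O(n^2)$ steps.

**Proposition 2.** *The outputs of Staggered Borda are exactly the possible results of the following algorithm. Keep a list of alternatives with values, initially empty. For $j=1,\dots,n$:*

1. *Insert $j$, with value $s_j(P)$, at any position that keeps the values non-increasing.*
2. *For each $k$, subtract $\beta(k-1)$ from the value in position $k$.*

*Each insertion after the first has at most two choices.*

For example, with $n=3$ and equal scores, the outputs are the four rankings in which alternative 3 is not last.

### 4.1. Axiomatic Analysis of Staggered Borda

**Proposition 3 (Consistency).** *Staggered Borda satisfies Consistency.*

**Proposition 4 (Monotonicity).** *Staggered Borda satisfies Monotonicity.*

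**Proposition 5 (Margin).** *Staggered Borda satisfies $\epsilon$-Strong Condorcet whenever $\epsilon\ge\epsilon_n+n\beta$.*

### 4.2. A Matching Possibility Theorem

**Theorem 3.** *For each $\epsilon\in(\epsilon_n,\frac12]$, Staggered Borda with $\beta=(\epsilon-\epsilon_n)/n$ satisfies (A1)–(A5) and has tie number exactly $2^{n-1}$.*

## 5. Uniqueness at the Optimal Margin

Call a procedure *sharp* if it satisfies $\epsilon$-Strong Condorcet for every $\epsilon>\epsilon_n$. Equivalently, it puts $x$ above $y$ whenever $P_{x<y}>1-\frac1n$. Borda Count is sharp.

**Theorem 4.** *Let $F$ be a sharp expected-loss procedure satisfying Monotonicity and Consistency. Then $F(U_C)=S_n$ for every cyclic order $C$, so $t(F)=n!$. If $n\ge4$, then $F$ is Borda Count.*

The restriction on $n$ is needed.

**Proposition 6.** *For $n=3$, infinitely many procedures satisfy the hypotheses of Theorem 4.*

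Theorems 2 and 4 use the expected-loss form. We do not know the least tie number of a monotone Pareto procedure with a general continuous objective. Nor do we know whether consistency of winners alone forces exponentially many ties.

## A. Proofs

We use three published results.

- **KKM lemma** (Knaster et al., 1929). Let $A_1,\dots,A_k$ be closed subsets of the probability simplex in $\mathbb R^k$. If every $\lambda$ lies in some $A_i$ with $\lambda_i>0$, then the $A_i$ have a common point.
- **Blind & Blind (1990).** A convex $d$-polytope with no triangular 2-face has at least $2^d$ vertices.
- **Seinsche (1974).** If a graph on at least two vertices and its complement are both connected, then it contains an induced path on four vertices.

The *cell* of $\sigma$ is $\{P:\sigma\in F(P)\}$. Cells are closed, so $F(P')\subseteq F(P)$ for all $P'$ near $P$. Also, $\tau(y)-\tau(x)$ is at least $1$ if $\tau$ puts $x$ above $y$, and at least $1-n$ otherwise. Hence
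$$s_x(P)-s_y(P)\ge nP_{x<y}-(n-1).\tag{1}$$
The right side is at least $n(\epsilon-\epsilon_n)$ when $P_{x<y}\ge\frac12+\epsilon$.

### A.1. Proof of Proposition 1

Clearly (A4) implies (A5). Suppose (A5) holds and (A4) fails. Then for some $x,y$ and $\gamma\ge\frac12+\epsilon$, the procedure puts $y$ above $x$ whenever $P_{x<y}=\gamma$. Take a third alternative $z$, and place all others at the bottom of the following votes.

At $\gamma\,xzy+(1-\gamma)\,zyx$, Pareto puts $z$ above $y$, which is above $x$. So $z$ is above $x$ whenever $P_{x<z}=\gamma$.

At $\gamma\,xyz+(1-\gamma)\,zxy$, it follows that $z$ is above $x$, which is above $y$. So $z$ is above $y$ whenever $P_{y<z}=\gamma$.

At $(1-\gamma)\,yxz+(2\gamma-1)\,xyz+(1-\gamma)\,xzy$, however, $y$ is above $x$, which is above $z$, although $P_{y<z}=\gamma$. This is a contradiction. ∎

### A.2. Proof of Theorem 1

**Lemma 1.** *Let $F$ be Pareto, and let $R,Y\subseteq[n]$ be disjoint with $|Y|\ge2$. There is a full-support distribution $P_{R,Y}$ with the following properties. Every output lists $R$ in increasing order, then $Y$ in some order, then the rest in increasing order. Every $y\in Y$ takes position $|R|+1$ in some output.*

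*Proof.* Write $Y=\{y_1,\dots,y_k\}$, with indices modulo $k$. Let $\tau_i$ be the ranking of the stated form that orders $Y$ as $y_i,y_{i+1},\dots,y_{i-1}$. Put
$$P_\lambda=(1-\eta)\sum_i\lambda_i\delta_{\tau_i}+\eta U.$$
At $\eta=0$, Pareto excludes all rankings not of the stated form. When $\lambda_i=0$, it also excludes those with $y_i$ in position $|R|+1$, since $y_{i-1}$ is then unanimously above $y_i$. These exclusions are finitely many strict inequalities on compact sets of $\lambda$, so they persist for some $\eta>0$. Apply the KKM lemma to the sets of $\lambda$ at which some output has $y_i$ in position $|R|+1$. ∎

Taking $Y=[n]$ gives $t(F)\ge n$.

For the upper bound, let $\theta=n(\epsilon-\epsilon_n)$. Choose numbers $c_\sigma\in(0,\theta)$ that are linearly independent over $\mathbb Q$, and put
$$g(\sigma,P)=\sum_x s_x(P)\sigma(x)+c_\sigma.$$
The vectors $\sigma\in\mathbb Z^n$ lie in an affine hyperplane. Any $n+1$ of them therefore satisfy a nontrivial rational relation $\sum a_\sigma\sigma=0$ with $\sum a_\sigma=0$. A tie among them would give $\sum a_\sigma c_\sigma=0$, which is impossible.

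If $P_{x<y}\ge\frac12+\epsilon$ and $\sigma$ puts $y$ above $x$, exchanging them lowers the first term of $g$ by at least $\theta$, by (1). It changes the second term by less than $\theta$. This proves (A4), and hence (A1). ∎

### A.3. Proof of Theorem 2

Throughout, $F$ is a Pareto expected-loss procedure. Since $F(\delta_\sigma)=\{\sigma\}$, every cell is a full-dimensional polytope and the functions $\ell_\sigma$ are distinct. In particular, distributions with a unique output are dense.

The *gradient* of $\ell_\sigma$ is its restriction to the space of directions $\{d:\sum_\tau d(\tau)=0\}$. For full-support $P$, let $Q(P)$ be the convex hull of the gradients of the $\ell_\sigma$ with $\sigma\in F(P)$.

**Lemma 2.** *The vertices of $Q(P)$ correspond bijectively to $F(P)$. The vertex set of each nonempty face is $F(P')$ for some full-support $P'$. Moreover, some $Q(P)$ has dimension at least $n-1$.*

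*Proof.* For a direction $d$ and small $t>0$, the set $F(P+td)$ consists of those $\sigma\in F(P)$ minimizing $\ell_\sigma(d)$. The direction $\delta_\sigma-P$ selects $\sigma$ alone. This gives the first two claims.

For the last, fix $\eta>0$ as in Lemma 1 with $Y=[n]$, and perturb each $\ell_\sigma$ by a constant $c_\sigma$. For small $c$ the exclusions in that proof persist, so $n$ rankings tie at some $P_\lambda$.

For each family of affinely dependent gradients, fix a nontrivial affine relation with coefficients $a_\sigma$. Then $\sum a_\sigma\ell_\sigma$ is a constant $\kappa$ on $\mathcal P_n$, and the family can tie only if $\kappa+\sum a_\sigma c_\sigma=0$. Let $c\to0$ while avoiding these finitely many hyperplanes. Along a subsequence, the same $n$ rankings tie and $\lambda$ converges. These rankings have affinely independent gradients, and they tie under $F$ at the limit, which has full support. ∎

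Say that a linear function $h$ *favours* $a$ if $h(\delta_{\tau'})>h(\delta_\tau)$ whenever $\tau'$ arises from $\tau$ by swapping $a$ with the alternative just above it. A function cannot favour two alternatives, as one sees by swapping them with each other.

**Lemma 3.** *Suppose $P$ has full support and $F(P)=\{\sigma,\sigma'\}$ with $\sigma\ne\sigma'$. Put $h=\ell_{\sigma'}-\ell_\sigma$.*

*(a) Under Monotonicity, $\sigma$ and $\sigma'$ differ by exchanging two alternatives $a,b$. If $a$ is the one placed higher by $\sigma$, then $h$ favours $a$ and $-h$ favours $b$.*

*(b) Under Consistency, if $S$ is a shortlist of $\sigma$ but not of $\sigma'$, then $W_S\subseteq\{h\ge0\}$.*

*Proof.* (a) Let $\sigma(a)<\sigma'(a)$. Move a little mass along any adjacent swap that raises $a$. The new outputs lie in $\{\sigma,\sigma'\}$, and Monotonicity excludes $\sigma'$. Thus $h$ becomes positive, so $h$ favours $a$. There is therefore exactly one such $a$. By symmetry there is exactly one $b$ with $\sigma'(b)<\sigma(b)$, and $-h$ favours it.

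(b) The convex set $W_S$ coincides with $\{h\ge0\}$ near $P$, and $h(P)=0$. ∎

By Lemma 2 and the Blind–Blind theorem, it suffices to show that no $Q(P)$ has a triangular face.

Under Monotonicity, Lemmas 2 and 3(a) show that every edge joins permutations of opposite parity. Hence there is no triangle.

Under Consistency, suppose there is a triangle. By Lemma 2 we may assume that $F(P)=\{\sigma_1,\sigma_2,\sigma_3\}$, and Lemma 3(b) applies to each pair. Write $\ell_r=\ell_{\sigma_r}$.

For each $k$, the three sets $T_k(\sigma_r)$ are all equal or all distinct. Otherwise some $S$ is a shortlist of, say, $\sigma_1$ and $\sigma_2$ but not $\sigma_3$, so that $W_S\subseteq\{\ell_2\le\ell_3\}$. But by affine independence there are points near $P$ with $\ell_1<\ell_3<\ell_2$, and these lie in $W_S$.

Let $i$ be the first length at which the shortlists differ, and let $j>i$ be the next length at which they agree. Write
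$$T_i(\sigma_r)=A+x_r,\qquad T_{j-1}(\sigma_r)=B-y_r,$$
where $A$ and $B$ are the common shortlists of lengths $i-1$ and $j$. Since $x_1\ne x_2$, we may assume $x_1\ne y_3$. Then $A+x_1\subseteq B-y_3$, so some ranking has both sets as shortlists. By Lemma 3(b), its cell lies in
$$W_{A+x_1}\cap W_{B-y_3}\subseteq\{\ell_1=\ell_3\}.$$
This contradicts the full dimension of cells. ∎

### A.4. Proofs of Propositions 2–5 and Theorem 3

**Proposition 2.** For $S\subseteq[j]$, define $\phi^j(S)$ like $\phi_P(S)$ but with only the first $j$ penalty terms. Then
$$\phi^j(S)=\phi^{j-1}(S-j)+s_j\mathbb 1[j\in S]-\beta\binom{|S|}2.$$
Let $m_j(k)$ be the maximum of $\phi^j$ over $k$-sets, and call the maximizers *optimal*. Put $a_j(k)=m_j(k)-m_j(k-1)$ for $1\le k\le j$, with $a_j(0)=+\infty$ and $a_j(j+1)=-\infty$.

By the recursion, a $k$-set $S\subseteq[j]$ is optimal exactly when $S-j$ is optimal in $[j-1]$ and
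$$s_j\ge a_{j-1}(k)\ \text{ if }j\in S,\qquad s_j\le a_{j-1}(k)\ \text{ if }j\notin S.\tag{2}$$

Suppose inductively that $a_{j-1}$ is strictly decreasing. Then $m_j(k)+\beta\binom k2$ is the sum of the $k$ largest numbers among $a_{j-1}(1),\dots,a_{j-1}(j-1),s_j$. Thus $a_j(k)$ is the $k$th largest of them minus $\beta(k-1)$. So $a_j$ is strictly decreasing, and it is the algorithm's list of values after round $j$.

Call an ordering of $[j]$ *greedy* if all its shortlists are optimal. By (2), the greedy orderings of $[j]$ are exactly those obtained by inserting $j$ into a greedy ordering of $[j-1]$ at a position $p$ with
$$a_{j-1}(p-1)\ge s_j\ge a_{j-1}(p).\tag{3}$$
There are one or two such positions. Greedy orderings of $[n]$ therefore exist. They optimize every term of $g$ at once, so they are exactly its minimizers. ∎

**Proposition 3.** We claim that every optimal $k$-set $S\subseteq[j]$ is a shortlist of a greedy ordering. By induction, $S-j$ is a shortlist of a greedy ordering of $[j-1]$. By (2), condition (3) has a solution $p\le k$ if $j\in S$, and a solution $p>k$ otherwise. Inserting $j$ there proves the claim.

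Hence $W_S$ is defined by the affine inequalities $\phi_P(S)\ge\phi_P(S')$ for $|S'|=|S|$, and is convex. ∎

**Proposition 4.** We first verify the exchange property of laminar concave functions in our case. If $|S|=|S'|$ and $x\in S\setminus S'$, then some $y\in S'\setminus S$ satisfies
$$\phi_P(S-x+y)+\phi_P(S'+x-y)\ge\phi_P(S)+\phi_P(S').\tag{4}$$
Let $D(j)=|S\cap[j]|-|S'\cap[j]|$, so that $D(0)=D(n)=0$.

- If $D(x)>0$, take the least $y>x$ in $S'\setminus S$. Then $D(j)\ge1$ for $x\le j<y$.
- Otherwise $D(x-1)<0$. Take the greatest $y<x$ in $S'\setminus S$. Then $D(j)\le-1$ for $y\le j<x$.

For the indicated $j$, the exchange lowers the larger of $|S\cap[j]|$ and $|S'\cap[j]|$ by one and raises the smaller by one. Other counts are unchanged. By convexity the total penalty does not increase, which gives (4).

Now let $P'$ arise from $P$ by raising $x$ as in (A2). Then $s_x$ strictly increases and no other score increases. Suppose $\sigma\in F(P)$ and $\sigma'\in F(P')$ have $\sigma'(x)>\sigma(x)=k$. Apply (4) to $S=T_k(\sigma)$ and $S'=T_k(\sigma')$. Since $S$ is optimal at $P$, we obtain $\phi_P(S'+x-y)\ge\phi_P(S')$. This inequality is strict at $P'$, contradicting the optimality of $S'$ there. ∎

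**Proposition 5.** If $P_{x<y}\ge\frac12+\epsilon$, then $s_x-s_y\ge\beta n^2$ by (1). In a set containing $y$ but not $x$, replacing $y$ by $x$ changes each of the $n$ binomial coefficients by at most $n-1$. It therefore strictly increases $\phi_P$. So no shortlist of an output contains $y$ without $x$. ∎

**Theorem 3.** Propositions 3–5 give (A2)–(A4), and (A4) implies (A1) and (A5). Proposition 2 gives $t(F)\le2^{n-1}$, and Theorem 2 gives equality. ∎

### A.5. Proof of Theorem 4

A sharp procedure is Pareto, so Section A.3 applies. We say that $S$ is *shortlisted* at $P$ if $P\in W_S$. We first record that
$$\text{the cell of }\sigma\text{ equals }\bigcap_k W_{T_k(\sigma)}.\tag{5}$$
Indeed, the intersection is convex and contains the cell, so it has full dimension. Points with a unique output are therefore dense in it, and that output must be $\sigma$. Since the cell is closed, (5) follows.

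**Step 1: all rankings tie at $U_C$.** By (5), it suffices to show that every nonempty proper set $S$ is shortlisted at $U_C$. Suppose $S$ is not, and let $m=|S|$.

Cut $C$ into consecutive nonempty arcs $I_1,J_1,\dots,I_k,J_k$, with $I_j$ inside $S$ and $J_j$ outside it. Indices are taken modulo $k$. Let $\tau_j$ be the rotation beginning with $I_j$, and put
$$P_\lambda=(1-\rho)U_C+\rho\sum_j\lambda_j\delta_{\tau_j}.$$
Choose $\rho\in(0,1)$ so small that $S$ is not shortlisted at any $P_\lambda$.

An edge $x\to y$ of $C$ is reversed only by the rotation beginning with $y$. Hence $(P_\lambda)_{x<y}>1-\frac1n$, unless $y$ begins some $I_j$ with $\lambda_j>0$. By sharpness, every output preserves the order of each arc $I_jJ_j$. If $\lambda_j=0$, it also puts all of $I_{j-1}J_{j-1}$ above $I_jJ_j$.

For an output $\sigma$, call $j$ *long* if $T_m(\sigma)$ contains the first element of $J_j$. Call it *short* if $T_m(\sigma)$ omits the last element of $I_j$. Since $T_m(\sigma)\ne S$, both kinds of index occur. If $j$ is long and $\lambda_j=0$, then $j-1$ is long, so some long index has $\lambda_j>0$. By the KKM lemma, there is a $\lambda$ at which every index is long for some output.

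At this $\lambda$, some $j$ is short for an output $\sigma$ and long for an output $\sigma'$. Let $x$ be the last element of $I_j$ and $y$ the first of $J_j$. Move a little mass from $\tau_j$ to the ranking with the adjacent alternatives $x,y$ swapped. Applying Monotonicity to this move and to its reverse, every new output $\sigma''$ satisfies
$$\sigma''(y)\le\sigma'(y)\le m<\sigma(x)\le\sigma''(x).$$
But the probability of $x$ above $y$ still exceeds $1-\frac1n$, contradicting sharpness. Thus $F(U_C)=S_n$.

**Step 2: the facets of $W_S$.** Extend $\ell_\sigma$ and $s_x$ linearly to $V=\mathbb R^{S_n}$, and extend $F$ and $W_S$ accordingly. By Step 1, $F$ is unchanged by adding multiples of any $U_C$, and hence of $U$. It is also unchanged by positive scaling. These operations turn every vector into a full-support distribution. So Lemmas 2 and 3 and identity (5) apply throughout $V$, and each $W_S$ is a full-dimensional convex polyhedral cone.

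Call $S$ and $S'=S-a+b$ *neighbours*, where $a\in S$ and $b\notin S$. Exactly two rankings tie at $P_{S\cap S',\{a,b\}}$. One, $\sigma$, has shortlist $S$, and the other, $\sigma'$, has shortlist $S'$. Put $h_{S,S'}=\ell_{\sigma'}-\ell_\sigma=-h_{S',S}$. We claim that
$$W_S=\{v:h_{S,S'}(v)\ge0\text{ for all neighbours }S'\},\tag{6}$$
$$\text{for }v\in W_S:\qquad v\in W_{S'}\iff h_{S,S'}(v)=0.\tag{7}$$

Lemma 3(b) gives "$\subseteq$" in (6) and "$\Rightarrow$" in (7). Three vertices of a polytope are affinely independent, so triple ties have codimension at least two. At a generic point of a facet of $W_S$, therefore, exactly two rankings tie, and only one has shortlist $S$. By Lemma 3(a), the other shortlists a neighbour of $S$. Hence each facet lies in one of the hyperplanes $\{h_{S,S'}=0\}$, proving (6).

By Lemma 3(a), $h_{S,S-a+b}$ favours $a$ and its negative favours $b$. Distinct neighbours therefore give distinct supporting hyperplanes. The set $W_S\cap\{h_{S,S'}=0\}$ is a facet, since it contains a neighbourhood of $P_{S\cap S',\{a,b\}}$ in the hyperplane. Its generic points avoid the other hyperplanes, so they lie in $W_{S'}$. Taking closures proves (7).

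**Step 3: $F$ depends on at most $n-1$ linear statistics.** For $1\le m\le n-1$, let $N_m$ be the common kernel of the $h_{S,S'}$ with $|S|=m$. By (6) and (7), $N_m$ is the set where all $m$-sets are shortlisted. Adding an element of $N_m$ to a vector does not change which $m$-sets are shortlisted. Also, $N_1$ is defined by the $n-1$ equations $h_{\{1\},\{x\}}=0$.

We show that $N_{m-1}\subseteq N_m$ for $2\le m\le n-1$. Fix a set $R$ of size $m-2$, and let $X=[n]\setminus R$. For $w\in V$, let $G(w)$ be the graph on $X$ whose edges are the pairs $e$ with $w\in W_{R\cup e}$.

*Claim.* Let $v\in N_{m-1}$, let $Y\subseteq X$ have at least two elements, and put $w=v+tP_{R,Y}$ with $t>0$. If $Y=X$, or if $t$ is large, then the edges of $G(w)$ form a connected graph with vertex set $Y$. This graph is not a path on four vertices.

To prove the claim, note that the $(m-1)$-sets shortlisted at $w$ are exactly the sets $R+x$ with $x\in Y$. The shortlisted $m$-sets lie in $R\cup Y$: this is trivial if $Y=X$, and for large $t$ it follows from $F(w)\subseteq F(P_{R,Y})$. So the shortlisted $m$-sets all correspond to edges of $G(w)$, and these edges cover exactly $Y$. The graph of the tie polytope is connected and its edges are transpositions, so the edges of $G(w)$ form a connected graph.

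Suppose they form a path $e_1,e_2,e_3$. By (6) and (7), each of $W_{R\cup e_1}$ and $W_{R\cup e_3}$ has exactly one tight constraint at $w$, and so is locally a half-space. Their interiors are disjoint, so together they cover a neighbourhood of $w$. But $W_{R\cup e_2}$ has interior points arbitrarily near $w$, contradicting the density of unique outputs. This proves the claim.

Now take $v\in N_{m-1}$. Applying the claim to $\pm v$, with $Y=X$ and small $t$, shows that $G(v)$ and $G(-v)$ are both connected.

Suppose they share no edge. Then the complement of $G(v)$ is connected too. By Seinsche's theorem, some four-element set $Y$ induces a path in $G(v)$, and hence also a path in the complement. For large $t$, the graph $H=G(v+tP_{R,Y})$ is independent of $t$. For adjacent edges $e,e'$ of $H$, the function $h_{R\cup e,R\cup e'}$ vanishes at $v+tP_{R,Y}$ for all large $t$, hence at $v$. By (7), $e\in G(v)$ if and only if $e'\in G(v)$. Since $H$ is connected on $Y$, it lies within one of the two paths, and so equals that path. This contradicts the claim.

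Therefore some $m$-set $S$ has both $v,-v\in W_S$. By (6), every $h_{S,S'}$ vanishes at $v$. By (7), $v,-v\in W_{S'}$ for every neighbour $S'$. Repeating this reaches all $m$-sets, so $v\in N_m$.

It follows from (5) that all rankings tie on $N_1$. Thus $F$ factors through the quotient map $\pi:V\to E=V/N_1$, where $\dim E\le n-1$.

**Step 4: the statistics are Borda scores.** Let $V_C$ be the span of the point masses at the rotations of $C$, so that $V=\bigoplus_C V_C$. Let $V_{xy}$ be the sum of those $V_C$ for which $x\to y$ is an edge of $C$. For distributions in $V_{xy}$, inequality (1) is an equality. Score differences vanish on each $U_C$, so adding multiples of these, rescaling, and applying sharpness gives
$$v\in V_{xy},\quad s_x(v)>s_y(v)\quad\Longrightarrow\quad\text{every output at }v\text{ puts }x\text{ above }y.\tag{8}$$
Applying (8) to $\pm v$ shows that $s_x-s_y$ vanishes on $V_{xy}\cap N_1$.

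For $v\in V_C$, let $p_y$ be the coefficient of the rotation beginning with $y$. Along an edge $x\to y$ of $C$,
$$s_x(v)-s_y(v)=\sum_zp_z-np_y.\tag{9}$$
Hence $V_C\cap N_1=\mathbb RU_C$. Counting dimensions gives $\pi(V_C)=E$ for every $C$.

The restriction of $s_x-s_y$ to $V_{xy}$ therefore descends to a linear function $f_{xy}$ on $E$. By (8), $f_{xy}>0$ forces $x$ above $y$. By (9), the $n$ functions along any cyclic order sum to zero, and any $n-1$ of them are independent.

Since $f_{xy}$ and $f_{yx}$ are never both positive, each is a negative multiple of the other. For distinct $x,y,z$, transitivity gives $f_{zx}\le0$ on the nonempty cone $\{f_{xy}>0,\ f_{yz}>0\}$. So $f_{zx}$ vanishes on the common kernel of $f_{xy}$ and $f_{yz}$, and we can write
$$f_{xz}=\alpha_{xyz}f_{xy}+\alpha'_{xyz}f_{yz}.$$

Let $n\ge4$. Compare two cyclic orders that differ only in containing $a\to x\to y\to b$ and $a\to y\to x\to b$, with $a,x,y,b$ distinct. This gives
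$$f_{ax}+f_{xy}+f_{yb}=f_{ay}+f_{yx}+f_{xb}.$$
The three functions on the left are independent. Expanding the right side in them and comparing the coefficients of $f_{ax}$ and $f_{yb}$ yields $\alpha_{axy}=1$ and $\alpha'_{xyb}=1$. The four alternatives were arbitrary, so $f_{xz}=f_{xy}+f_{yz}$ for all distinct $x,y,z$.

Summing along the arc of $C$ from $x$ to $y$ now shows that $f_{xy}\circ\pi=s_x-s_y$ on every $V_C$, hence on $V$. So every output of $F$ sorts the Borda scores. Conversely, suppose $\sigma$ sorts the scores at $P$. Then it is the only ranking that does so at $(1-\rho)P+\rho\delta_\sigma$ for $\rho\in(0,1]$. Letting $\rho\to0$ gives $\sigma\in F(P)$. ∎

### A.6. Proof of Proposition 6

Fix $c\in(1,2)$. Give weight $c$ to votes that are rotations of $123$ and weight $1$ to the others, and sort by weighted Borda scores. This is a consistent expected-loss procedure. Its tie point on the segment from $\delta_{123}$ to $\delta_{321}$ determines $c$, so different values of $c$ give different procedures.

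Raising $x$ as in (A2) strictly increases every gap $\tau(y)-\tau(x)\in\{-2,-1,1,2\}$. The weights differ by a factor less than two, so every weighted gap strictly increases as well. This gives Monotonicity.

Finally, fix $x,y$, and let $p$ be the weight of the cyclic order containing the edge $x\to y$. The weighted gap is at least $p$ for votes with $x$ above $y$, and at least $-2p$ for the others. Its mean is therefore positive when $P_{x<y}>\frac23$, so the procedure is sharp. ∎
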